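# Local Factorization of High Order Penalties with Natural Boundary Conditions on a Square Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational estimation of a magnetic resonance coil sensitivity leads to a matrix $B$ which discretizes a penalty of order $\nu$ together with its natural boundary conditions. Keeling and Bammer observed that the customary replacement of $B$ by a product of lower order difference operators introduces wrong boundary conditions. It is determined here for which orders this defect can be repaired on a planar square grid. The factor $L$ may be any real square matrix with stencils of bounded radius, and $L^TL$ is asked to be spectrally equivalent to $B$, uniformly in the grid size. Such factors are shown to exist if and only if $\nu$ is even and at least four. Their stencils must vary at a positive fraction of the grid points, and the equivalence constant cannot tend to one. As a consequence, the same orders are precisely those for which a single homogeneous differential operator with real bounded measurable coefficients can control the $H^\nu$ seminorm on a square without any boundary condition.

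## 1 Introduction

The sensitivity of a magnetic resonance surface coil is measured only where tissue produces a signal, but it is needed beyond that region. In the variational method of Keeling and Bammer [4], it is continued outside the data support by penalizing derivatives of order $\nu$. After discretization, a system with matrix $\mu B+M$ is solved. The diagonal matrix $M\ge0$ carries the data, and $B$ represents $(-\Delta)^\nu$ with natural boundary conditions. The orders $\nu=2,3,4$ are used in [4].

It is tempting to replace $B$ by a product of lower order operators, such as the squared five point Laplacian when $\nu=2$. It is shown in [4, Section 4] that this product inherits first order boundary conditions from its factors and that the obvious corrections fail. Factorization is then abandoned. That argument concerns particular stencils, and it leaves open whether other local factors could succeed.

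The closest positive results known to the present author concern other boundary conditions or nonlocal factors. Braess and Peisker [2] analyzed squared Laplacians as plate preconditioners, with a condition number of order $h^{-1}$ in the clamped case. Zhang and Xu [12] obtained optimal preconditioners for simply supported and clamped plates from Poisson problems, using an additional boundary operator in the clamped case. For graph Laplacians, spectrally equivalent Cholesky factors with linearly many entries exist [5], but their stencil radius is unrestricted. In the continuum, Aronszajn's coerciveness criterion [1] shows that a single operator with coefficients continuous up to the boundary cannot control all derivatives of its order without boundary conditions. This suggests that local factorization should always fail.

In this work, it is shown to fail for $\nu=2$ and for odd $\nu$, however the stencils are chosen, but to succeed up to spectral equivalence for every even $\nu\ge4$. The construction may be outlined as follows. On an $n\times n$ grid, the operator $\Delta^{\nu/2}$ occupies the interior rows of a square matrix. The remaining $O(n)$ rows must control polyharmonic functions of all scales, although a local row is too weak to detect a function of large scale. Such a row is therefore amplified by a chain of coefficient perturbations of geometrically decreasing size, each with a one-dimensional kernel and cokernel. The spare row measures the smallest kernel, and each cokernel measures the next larger kernel. The largest cokernel is left free to measure the polyharmonic function.

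The results are stated in Section 2. The lower bounds are proved in Section 3, using ideas from H-convergence [6] and the Cordes argument of [10]. The perturbations are constructed in Section 4. They are in the spirit of the null solutions of Pliś [7], and it goes back to Gilbarg and Serrin [3] that a point singularity in the coefficients can change the solvability of an elliptic equation. The quantities to be measured are identified in Section 5, and the factor is assembled in Section 6.

## 2 Formulation of the Factorization Problem

In this section, the penalty matrix is defined and the main results are stated. Let $\nu\ge1$ be fixed. Constants $c,C>0$ depend only on $\nu$ unless otherwise stated. Unmarked norms and inner products are those of $\ell^2$ or $L^2$, and $P_{\nu-1}$ denotes the polynomials of degree less than $\nu$.

Let $G\subset\mathbb Z^2$ be a square of $n\times n$ points, $n>\nu$, and let $\Omega_n$ be the concentric square of side $n-\nu$. For $u\in\ell^2(G)$, let $\mathcal Su$ be the combination of centered tensor product B-splines of degree $\nu$ with coefficients $u$. Up to a scalar factor, the penalty matrix in [4, (5.7)] is given by:
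$$u^TBu=|u|^2=\sum_{|\alpha|=\nu}\frac{\nu!}{\alpha!}\int_{\Omega_n}|\partial^\alpha\mathcal Su|^2dx.\tag{2.1}$$
Let $\delta^\alpha u$ denote forward differences, taken wherever their stencils lie in $G$, and put $Du=(\delta^\alpha u)_{|\alpha|=\nu}$. By the differentiation formula and the local stability of B-splines [8]:
$$\|\partial^\alpha\mathcal Su\|_{L^2(\Omega_n)}\asymp\|\delta^\alpha u\|\quad(|\alpha|\le\nu),\qquad |u|\asymp\|Du\|.\tag{2.2}$$

A real $G\times G$ matrix $L$ has *radius* $s$ if $L_{xy}=0$ for $|x-y|>s$. Let $K_\nu(n,s)$ be the infimum of all $K$ for which some such matrix satisfies:
$$|u|^2\le\|Lu\|^2\le K|u|^2\qquad\forall u\in\ell^2(G).\tag{2.3}$$
Then $\mu L^TL+M$ and $\mu B+M$ are equivalent with the same constant for all $\mu$ and $M$. The requirement that $L$ be square is essential, since the rectangular matrix $D$ would otherwise do. Two different factors of order $\nu$ offer no new cases: if $\|L_iu\|\le C|u|$ and $\langle L_1u,L_2u\rangle\ge c|u|^2$, then a multiple of $L_2$ satisfies (2.3) with bounded $K$.

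**Theorem 2.1** *If $\nu$ is even and $\nu\ge4$, there are $s$ and $K$ such that $K_\nu(n,s)\le K$ for all $n$.*

**Theorem 2.2** *If $\nu=2$ or $\nu$ is odd, then $K_\nu(n,s)\to\infty$ as $n\to\infty$ for every fixed $s$. For every even $\nu$ there is a $K_0>1$, independent of $s$, such that $\liminf_nK_\nu(n,s)\ge K_0$.*

The following observation is used repeatedly. Under (2.3), each row of $L$ annihilates $P_{\nu-1}$ and has entries of size $O(\sqrt K)$. Hence it is a combination of nearby entries of $Du$, with coefficients bounded by $C(s)\sqrt K$. This already shows that the factors in Theorem 2.1 cannot be found by modifying boundary stencils alone.

**Theorem 2.3** *Let $L$ have radius $s$ and satisfy (2.3), with $n$ sufficiently large. If all but $k$ of its rows are translates of one stencil, then $kK\ge c(s)n^2$.*

*Proof:* The common stencil maps homogeneous polynomials of degree $\nu$ to constants, so it annihilates one such polynomial $p$ with unit coefficient vector. Then $cn^2\le|p|^2\le\|Lp\|^2\le C(s)kK$. ■

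## 3 Analysis of Lower Bounds

In this section, a bounded family of factors is shown to have a single differential operator as its limit. Let $\Omega=(0,1)^2$ and $D^\nu v=(\partial^\alpha v)_{|\alpha|=\nu}$, and let $|v|_\nu$ be the $H^\nu(\Omega)$ seminorm with the weights in (2.1). For $a\in\mathbb R^{\nu+1}$, write $a[\xi]=\sum a_\alpha\xi^\alpha$.

**Theorem 3.1** *Suppose that, for infinitely many $n$, matrices $L_n$ of radius $s$ satisfy (2.3) with the same $K$. Then there is a real $a\in L^\infty(\Omega)^{\nu+1}$ such that:*
$$|v|_\nu^2\le\|a\cdot D^\nu v\|^2\le K|v|_\nu^2\qquad\forall v\in H^\nu(\Omega).\tag{3.1}$$

*Proof:* Here constants may depend on $s$ and $K$. Rescale $\Omega_n$ to $\Omega$, and regard $L_n$ as acting on splines, normalized so that (2.3) holds with $|\cdot|_\nu$. For smooth $v$, let $I_nv$ be the spline whose coefficients are the samples of $v$, so that $I_nv\to v$ in $H^\nu$. By the description of the rows in Section 2:
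$$L_nI_nv=\sum_{|\alpha|=\nu}\partial^\alpha v\,E_{n,\alpha}+o(1),\qquad E_{n,\alpha}=L_nI_n(x^\alpha/\alpha!),\qquad\|E_{n,\alpha}\|_\infty\le C/n.\tag{3.2}$$
Let $\chi\circ v$ denote the spline obtained by multiplying the coefficients of a spline $v$ by a smooth function $\chi$. The discrete product rule and (2.2) give, for $j\le\nu$:
$$\|\chi\circ v\|_{H^j}\le C_\chi\|v\|_{H^j},\qquad\|L_n(\chi\circ v)-\chi L_nv\|\le C_\chi\|v\|_{H^{\nu-1}}.\tag{3.3}$$

Take all limits in $n$ along a free ultrafilter. Let $\mathcal H$ be the Hilbert space of bounded sequences $(f_n)$ of grid functions, with norm $\lim\|f_n\|$ and null sequences identified with zero. Let $\mathcal N$ be the closure of the set of all $(L_nv_n)$ with $v_n$ bounded and weakly null in $H^\nu$. By (3.3) and Rellich's theorem, $\mathcal N$ is invariant under multiplication by continuous functions. The orthogonal projection $P$ onto $\mathcal N^\perp$ therefore commutes with these multiplications.

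Define $\bar Lv=P(L_nv_n)$ for any bounded sequence of splines $v_n\rightharpoonup v$. Its norm is the infimum of $\lim\|L_nv_n\|$ over such sequences, so:
$$|v|_\nu^2\le\|\bar Lv\|^2\le K|v|_\nu^2.$$
Since $L_n$ is square, its range has codimension $\dim P_{\nu-1}$. Bounded sequences in these ranges have bounded preimages. Hence the closed range of $\bar L$ has finite codimension in $\mathcal N^\perp$.

Put $e_\alpha=P(E_{n,\alpha})$. By (3.2), $\|\chi e_\alpha\|\le C\|\chi\|_{L^2}$, and thus $|\langle\chi e_\alpha,e_\beta\rangle|\le C\|\chi\|_{L^1}$. There is consequently a bounded positive semidefinite matrix field $\Gamma$ such that, by density:
$$\langle g\cdot e,g'\cdot e\rangle=\int_\Omega g^T\Gamma g'\,dx\quad(g,g'\in L^2),\qquad\bar Lv=D^\nu v\cdot e.$$

Suppose that at a Lebesgue point $x_0$ the range of $\Gamma(x_0)$ contains independent vectors $\sigma_1,\sigma_2$. For $0\ne\chi\in C_c^\infty$, the field
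$$\sigma=(\sigma_2\cdot D^\nu\chi)\sigma_1-(\sigma_1\cdot D^\nu\chi)\sigma_2$$
is nonzero and orthogonal to every $D^\nu v$. Choose $g\in C_c^\infty$ with $\Gamma(x_0)g=\sigma$, and set $g_\varepsilon=\varepsilon^{-1}g((\cdot-x_0)/\varepsilon)$. Then $g_\varepsilon\cdot e$ tends weakly to zero, its norm has a positive limit, and:
$$|\langle g_\varepsilon\cdot e,\bar Lv\rangle|\le\|(\Gamma-\Gamma(x_0))g_\varepsilon\|\,|v|_\nu=o(1)\|\bar Lv\|.$$
This contradicts finite codimension. Thus $\Gamma=aa^T$ almost everywhere, and (3.1) follows. ■

*Proof of Theorem 2.2:* It suffices to exclude (3.1) for odd $\nu$, for $\nu=2$, and for $K$ near one. Concentrating test functions at a Lebesgue point of $a$ and taking Fourier transforms gives:
$$|\xi|^\nu\le|a(x)[\xi]|\le\sqrt K|\xi|^\nu\qquad\text{for almost every }x.$$
This is impossible for odd $\nu$, since a real form of odd degree has a zero on the unit circle.

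For $\nu=2q$, let $V$ consist of the $2$-periodic $H^\nu$ functions which are odd in each variable. By sine expansion, $\Delta^q$ maps $(V,|\cdot|_\nu)$ isometrically onto $L^2(\Omega)$. In both remaining cases there is a nonvanishing scalar function $\gamma$ for which $\gamma a\cdot D^\nu-\Delta^q$ has norm less than one. For $K$ near one, take $\gamma(x)=\pm1$. For $\nu=2$, regard $a$ as a definite symmetric matrix and take $\gamma=\operatorname{tr}a/|a|^2$, so that in the Frobenius norm $|I-\gamma a|^2\le1-1/K$.

Hence some $v\in V$ satisfies $a\cdot D^\nu(v+x_1^\nu)=0$. The function $v+x_1^\nu$ equals $x_1^\nu$ on the edge $x_2=0$, so it is not in $P_{\nu-1}$. This contradicts (3.1). ■

Together with Theorem 2.1, these proofs give the following.

**Corollary 3.2** *A real $a\in L^\infty(\Omega)^{\nu+1}$ with $\|a\cdot D^\nu v\|\asymp|v|_\nu$ on all of $H^\nu(\Omega)$ exists if and only if $\nu$ is even and $\nu\ge4$.*

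## 4 Resonant Coefficients

In this section, the elements of the amplifying chains are constructed and discretized. From now on, $\nu=2q\ge4$.

Let $U$ be the unit disc, and let $T=D^\nu\Delta^{-q}$ be the Fourier multiplier with components $\xi^\alpha/|\xi|^\nu$. Call $b\in C_c^\infty(U)^{\nu+1}$ *admissible* if $|\xi|^\nu+b(y)[\xi]>0$ for all $y$ and $\xi\ne0$, and set:
$$A_bf=f+b\cdot Tf,\qquad f\in L^2(\mathbb R^2).$$

On $\mathbb Z^2$, let $\Delta_1,\Delta_2$ be the centered second differences and let $L_0=(\Delta_1+\Delta_2)^q$. Form $\nabla^\nu$ from $D^\nu$ by replacing each $\partial_i^2$ by $\Delta_i$, and any remaining $\partial_i$ by a centered first difference. With $s_i=2\sin(\xi_i/2)$ and $t=\cos(\xi_1/2)\cos(\xi_2/2)$, the symbol of $(-1)^qa\cdot\nabla^\nu$ is:
$$\tfrac12(1+t)\,a[s_1,s_2]+\tfrac12(1-t)\,a[s_1,-s_2].$$
Thus the discretization preserves ellipticity.

For finitely supported $f$, Fourier inversion, with a Taylor polynomial subtracted from $e^{ix\cdot\xi}$, gives a solution $v=L_0^{-1}f$ for which $Dv$ and $\mathsf Tf:=\nabla^\nu v$ are given by bounded multipliers. Their derivatives of order $j$ are $O(|\xi|^{-j})$, so their convolution kernels $\mathsf k$ satisfy:
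$$|\mathsf k(x)|\le C(1+|x|)^{-2},\qquad|\delta_i\mathsf k(x)|\le C(1+|x|)^{-3}.\tag{4.1}$$

Given a center $z$ and a radius $\rho$, identify a lattice function $f$ isometrically with the piecewise constant function $\rho f$ of $y=(x-z)/\rho$. Let $\varphi^\rho$ be the orthogonal projection of $\varphi\in L^2$ onto lattice functions, and let $b_\rho(x)=b((x-z)/\rho)$. Convergence of the multipliers gives $\mathsf T\varphi^\rho\to T\varphi$ as $\rho\to\infty$, uniformly in $z$, and likewise for the adjoints.

**Lemma 4.1** *Let $b$ be admissible, and let $f_n$ be weakly null unit vectors supported in the disc. Then $\liminf\|A_bf_n\|>0$. The same holds for lattice functions and the operators $I+b_{\rho_n}\cdot\mathsf T$ if $\rho_n\to\infty$.*

*Proof:* Choose finitely many $\chi_j\in C_c^\infty$ with $\sum\chi_j^2\le1$, with equality on $U$, such that $|b-b(y_j)|\le\varepsilon$ on the support of $\chi_j$. Then:
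$$\chi_jA_bf=(I+b(y_j)\cdot T)\chi_jf+\chi_j(b-b(y_j))\cdot Tf+b(y_j)\cdot[\chi_j,T]f.$$
The commutator kernels are $O(|y-y'|^{-1})$ near the diagonal, $O(|y|^{-2})$ at infinity, and continuous elsewhere. By (4.1), the rescaled lattice kernels have the same bounds and are asymptotically equicontinuous off the diagonal. In either case the last term tends to zero for $f=f_n$. Square summation and ellipticity give the lower limit $c(b)-C\varepsilon$. ■

If $A_bf_n\to0$, then $f_n\to0$ outside $U$. The lemma therefore shows that $A_b$ is semi-Fredholm. By the homotopy $A_{tb}$, it is Fredholm of index zero, and this also holds on any subspace which reduces all $A_{tb}$. If $\kappa\in\ker A_b$ and $\phi\in\ker A_b^*$, then $\kappa$ is supported in $\operatorname{supp}b$ and $\phi=-T^*(\phi b)$. Outside $\operatorname{supp}b$, both $T\kappa$ and $\phi$ are real analytic, are annihilated by $\Delta^q$, and vanish at infinity.

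The next lemma is the only place where $\nu\ge4$ is needed.

**Lemma 4.2** *For all large integers $m$, there is an admissible $b^0$, supported in $|y|<1/2$, such that $A_{b^0}$ commutes with rotations and has a nonzero null vector of angular frequency $m$.*

*Proof:* Choose a smooth complex function $\psi(r)$ with $\psi'=1/r$ for $r\le1/8$ and $\psi'=-1/r$ for $r\ge3/8$. Arrange that $\Re\psi'$ vanishes only at $r=1/4$, where $\psi'=0$ and $\psi''=i$. In polar coordinates, put $k=e^{m(\psi(r)+i\vartheta)}$. This function is harmonic near zero and near infinity.

It is claimed that for large $m$ and $1/16\le|y|\le1/2$, the map
$$a\mapsto a\cdot D^\nu k(y)/k(y)\tag{4.2}$$
takes the cone of nonnegative forms onto $\mathbb C$. Otherwise it fails at points $y_m=(r_m,0)$ with $m\to\infty$. At $r_m$, let $p=\Re\psi'$, $v=(1,-r_m\Im\psi')$ and $w=(0,r_m)$. Along a subsequence, either $\sqrt m|p|\to\infty$ or $\sqrt m\,p\to\gamma\in\mathbb R$. In the first case set $\zeta=mp$, $\gamma=1$, $\beta=0$. In the second set $\zeta=\sqrt m$, $\beta=i$, and note that $r_m\to1/4$. By Taylor expansion:
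$$k(y_m+tv/\zeta+t'w/m)/k(y_m)\to e^{\gamma t+\beta t^2/2+it'}$$
locally with all derivatives. For a nonnegative polynomial $P$ of degree at most four, use the nonnegative form $(w\cdot\xi/m)^\nu P\big(m\,v\cdot\xi/(\zeta\,w\cdot\xi)\big)$. Its image under (4.2) tends to $i^\nu E(P)$, where:
$$E(P)=P(-i\partial_t)e^{\gamma t+\beta t^2/2}\big|_{t=0}.$$
Now $E(1)=1$, and for real $c$:
$$\begin{aligned}E((X-c)^2)&=c^2-\gamma^2-\beta+2ic\gamma,\\E((X^2+c)^2)&=(c-\gamma^2)^2-3+2i(3\gamma^2-c)\qquad(\beta=i).\end{aligned}$$
As $c$ varies, the first curve crosses the negative real axis transversally if $\beta=0$, or if $\beta=i$ and $\gamma^4>1/4$. The second does so if $\gamma^4<3/4$. In every case, three values of $E$ positively span $\mathbb C$. This persists for large $m$, and the claim follows.

By the claim, a nonnegative form $b^0$ with $b^0\cdot D^\nu k=-\Delta^qk$ can be chosen smoothly near each point of a radius, and $b^0=0$ can be used where $k$ is harmonic. Join these choices by a partition of unity in $r$ and extend by rotation. Then $\Delta^qk$ is the required null vector. ■

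Let $\mathcal P_J$ be the space of fields $D^\nu p$, where $p$ is a polynomial of degree at most $\nu+J$ with $\Delta^qp=0$. The coefficients in the following theorem are called *probes*.

**Theorem 4.3** *For each $J$ there are $\theta,c_J>0$ and admissible $b_\lambda$, indexed by $\lambda\in\mathcal P_J^*$ with $|\lambda|\le\theta$ and supported in a fixed compact subset of $U$, with these properties.*

1. *The kernels of $A_{b_\lambda}$ and $A_{b_\lambda}^*$ are spanned by a unit vector $\kappa_\lambda$ and a vector $\phi_\lambda$. These depend continuously on $\lambda$ in $L^2$, as does $b_\lambda$ in $L^\infty$.*
2. *The field $S_\lambda=\phi_\lambda b_\lambda$ satisfies $\int S_\lambda\cdot p=\lambda(p)$ for all $p\in\mathcal P_J$.*
3. *There is a point $y_\lambda$ with $2\le|y_\lambda|\le3$, $\phi_\lambda(y_\lambda)=0$ and $|T\kappa_\lambda(y_\lambda)|\ge c_J$.*

*Proof:* Call $b$ *visible* if neither $T\kappa$ nor $\phi$ vanishes identically outside $U$ for any nonzero $\kappa\in\ker A_b$ and $\phi\in\ker A_b^*$. The coefficient $b^0$ is visible. Indeed, after writing $T\kappa=D^\nu k$, each angular mode of $k$ or $\phi$ solves a nonsingular ordinary differential equation on $r>0$. Visibility persists under uniformly small perturbations, because unit null vectors of converging Fredholm operators have convergent subsequences.

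The following fact is seen by rotating coordinates:

$(*)$ If at some point $\Delta^qk=0$ and $\partial_t\partial^\beta k=0$ for one direction $t$ and all $|\beta|=\nu-1$, then $D^\nu k=0$ there.

*Reduction to a simple kernel.* Take $m>\nu+J$ in Lemma 4.2. Since the index in frequency $m$ is zero, $A_{b^0}^*$ has a real unit null vector $\phi$ with frequencies $\pm m$. By orthogonality of frequencies, $\int\phi b^0\cdot p=0$ for $p\in\mathcal P_J$.

Consider all visible admissible $b=b^0+S/\phi$, where $S$ is smooth, has compact support in $\{1/2<|y|<1,\ \phi\ne0\}$, and satisfies $\sum\partial^\alpha S_\alpha=0$. For each of them, $A_b^*\phi=0$ and $\phi b$ annihilates $\mathcal P_J$. Choose one with the least kernel dimension. Let $O\subset U$ be a small disc on which $\phi\ne0$, lying in $|y|>1/2$ and farther from the origin than $\operatorname{supp}b$.

Let $0\ne\kappa\in\ker A_b$ with $T\kappa=D^\nu k$, and let $\phi'\in\ker A_b^*$. Then $\int(\phi'/\phi)S\cdot D^\nu k=0$ for every such $S$ supported in $O$. Otherwise the Lyapunov–Schmidt matrix for $b+tS/\phi$ would be nonzero for small $t\ne0$, and the kernel dimension would drop.

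For $|\beta|=\nu-1$, choose $S_{\beta+e_1}=\partial_2\chi$ and $S_{\beta+e_2}=-\partial_1\chi$, with all other entries zero. It follows that $\nabla\partial^\beta k$ and $\nabla(\phi'/\phi)$ are linearly dependent on $O$. By visibility and analyticity, $D^\nu k\ne0$ on a dense subset of $O$. By $(*)$, $\phi'/\phi$ is constant there. Analyticity and visibility now make $\phi'$ a multiple of $\phi$. Both kernels are thus one-dimensional. Normalize $\|\kappa\|=1$.

*Prescribing the moments.* For small $e\in C_c^\infty(O)^{\nu+1}$, the system
$$A_{b+e}^*\phi_e=t_e\kappa,\qquad\langle\phi_e,\phi\rangle=1$$
has a unique solution depending smoothly on $e$. Put $\lambda_e(p)=\int\phi_e(b+e)\cdot p$. Since $b\cdot p\perp\phi$, there is an $f_p\perp\kappa$ with $A_bf_p=-b\cdot p$, and it is supported in $\operatorname{supp}b$. Differentiation at $e=0$ gives:
$$\dot t=\int\phi e\cdot T\kappa,\qquad\dot\lambda(p)=\int\phi e\cdot(p+Tf_p).$$
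If $\gamma T\kappa+p+Tf_p$ vanishes on $O$, it vanishes outside $U$. Then $p=0$ by the behavior at infinity, and $\gamma=0$ by visibility. Hence $e\mapsto(\dot t,\dot\lambda)$ is onto $\mathbb R\times\mathcal P_J^*$. The inverse function theorem, applied on a finite-dimensional space of perturbations, solves $(t_e,\lambda_e)=(0,\lambda)$ for small $\lambda$. The resulting coefficients are visible, and their kernel dimension cannot increase. This proves properties 1 and 2.

*Choice of the point.* If $T\kappa_\lambda=D^\nu k$ vanished on a smooth arc outside $\bar U$, then $(*)$, applied successively to the derivatives of $k$, would make it vanish there to infinite order. This contradicts visibility. Its real analytic zero set is therefore discrete, and some circle $|y|=r$ with $2\le r\le3$ avoids it. Compactness in $\lambda$ gives the uniform bound $c_J$. The circular mean of $\phi_\lambda$ is a radial solution of $\Delta^qv=0$ which vanishes at infinity, so it is zero. Thus $\phi_\lambda$ has a zero on that circle. ■

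**Lemma 4.4** *Fix $J$. For every $\omega>0$ there is a $\rho_*$ such that the following holds for every probe, every center and every $\rho\ge\rho_*$. First:*
$$\|\mathsf T\kappa^\rho-T\kappa\|+\|\mathsf T^*S^\rho+\phi\|\le\omega.\tag{4.3}$$
*Second, if $f$ and $g$ are supported in the lattice disc, $r=f+b_\rho\cdot(\mathsf Tf+g)$ and $\gamma=\langle f,\kappa^\rho\rangle$, then:*
$$\|f-\gamma\kappa^\rho\|\le C_J(\|r\|+\|g\|)+\omega\|f\|,\tag{4.4}$$
$$|\langle S^\rho,g\rangle|\le C_J\|r\|+\omega(\|f\|+\|g\|).\tag{4.5}$$

*Proof:* Strong convergence is uniform on compact sets, which gives (4.3). Pairing $r$ with $\phi^\rho$ similarly gives (4.5). For large $\rho$:
$$\|f\|\le C_J\big(\|f+b_\rho\cdot\mathsf Tf\|+|\langle f,\kappa^\rho\rangle|\big).$$
Otherwise there are unit vectors for which the bracket tends to zero while $\rho\to\infty$ and $\lambda$ converges. Their weak limits lie in $\ker A_{b_\lambda}$ and are orthogonal to $\kappa_\lambda$, contradicting Lemma 4.1. Applying this estimate to $f-\gamma\kappa^\rho$ gives (4.4). ■

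## 5 Boundary Analysis

In this section, discrete polyharmonic functions are controlled by no more functionals than there are spare rows. Let $n=N+\nu-1$ be large, and write:
$$G=\{1-q,\dots,N+q-1\}^2,\qquad I=\{1,\dots,N-1\}^2,\qquad W=\{w:L_0w=0\text{ on }I\}.$$

**Theorem 5.1** *There are at most $|G|-|I|$ fields $\sigma_Q$, with scales $\ell_Q=2^{-k}N\in[1/2,N]$ and points $y_Q\in\partial[0,N]^2$, such that:*
$$|\sigma_Q(x)|\le C\ell_Q^{-1}e^{-c|x-y_Q|/\ell_Q},\qquad\|Dw\|^2\le C\sum_Q\langle\sigma_Q,Dw\rangle^2\quad(w\in W).\tag{5.1}$$
*At most $C$ indices of scale $\ell$ have $y_Q$ in any disc of radius $\ell$.*

*Proof:* Put $Z_j=\Delta_1^{q-j}\Delta_2^jw$. It is defined on the horizontal edges of $[0,N]^2$ for $j<q$, and on the vertical edges for $j>0$. This gives $4q$ traces $g$ on $\{1,\dots,N-1\}$, together with $4q(q-1)$ further values on the same lines near the corners. Define $\|g\|_\pm^2=\langle(-\Delta_1)^{\pm1/2}g,g\rangle$ with Dirichlet end conditions. Let $X^2$ be the sum of all $\|g\|_-^2$ and the squares of the corner values.

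*Control by traces.* Let $\varphi$ vanish on $\partial[0,N]^2$, and let $\varphi^{\rm in}$ denote its values on the line adjacent to an edge. Since $\Delta_2Z_j=\Delta_1Z_{j+1}$, summation by parts gives:
$$|\langle Z_j,\Delta_2\varphi\rangle_I-\langle Z_{j+1},\Delta_1\varphi\rangle_I|\le X\sum_{\rm edges}\|\varphi^{\rm in}\|_+\le CX\|(\Delta_1+\Delta_2)\varphi\|_I.$$
The last step follows by sine expansion, because the eigenvalues $\mu_k=4\sin^2(\pi k/2N)$ satisfy $N^{-1}\sum_k(\mu+\mu_k)^{-1}\le C\mu^{-1/2}$. In terms of double sine coefficients and $t=\mu_k/(\mu_k+\mu_l)$, it follows that:
$$\|(1-t)\hat Z_j-t\hat Z_{j+1}\|\le CX\quad(j<q),\qquad\sum_j\binom qj\hat Z_j=0.$$
The first $q$ expressions vanish only on multiples of $(t^{q-j}(1-t)^j)_j$, and on this vector the last sum is one. The system is thus uniformly invertible for $t\in[0,1]$, and $\|Z_j\|_I\le CX$.

The identities $\Delta_2^jZ_0=\Delta_1^jZ_j$ on the horizontal edges determine the remaining lines of $Z_0$ successively. Since $\|g\|\le C\|g\|_-$, this gives $\|\delta_1^\nu w\|\le CX$, and likewise $\|\delta_2^\nu w\|\le CX$.

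Smith's inequality [9] states that $\|v\|_{H^\nu(\Omega)}\le C(\|\partial_1^\nu v\|+\|\partial_2^\nu v\|+\|v\|)$. Let $\Omega'$ be the concentric square of half the side. Rellich's theorem then yields:
$$|v|_\nu\le C\Big(\|\partial_1^\nu v\|+\|\partial_2^\nu v\|+\sum_{\alpha_1\text{ even}}\|\partial^\alpha v\|_{L^2(\Omega')}+\sum_{\alpha_1\text{ odd}}\Big|\int_\Omega\partial^\alpha v\Big|\Big),$$
with $|\alpha|=\nu$. Indeed, if the first three terms vanish, then $v$ is a polynomial of degree at most $\nu$, so the whole right side vanishes only on $P_{\nu-1}$. Apply this to $\mathcal Sw$ after rescaling. Then $\|Dw\|$ is controlled by $X$ and by $q$ mean values, which have the form (5.1) with scale $N$. The corner values have this form at the finest scale.

*Expansion of the traces.* The standard piecewise linear prewavelets are used. At level $k$, let $\ell=2^{-k}N$ and take the knots $\lfloor i\ell\rfloor$, stopping when $\ell\le1$. Let $\Pi_k$ be the $\ell^2$ projection onto the piecewise linear functions with these knots which vanish at $0$ and $N$. If $t\in\{1,\dots,N-1\}$ first becomes a knot at level $k$, let $\psi_t$ be $I-\Pi_{k-1}$ applied to its hat function. The Gram matrices of the hat functions are tridiagonal and diagonally dominant by a factor two. Hence:
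$$|\psi_t(x)|+\ell|\delta\psi_t(x)|\le Ce^{-c|x-t|/\ell}.$$
Subtracting from $(\Pi_k-\Pi_{k-1})\varphi$ its interpolant of level $k-1$ gives coefficients with $\varphi=\sum\gamma_t\psi_t$. By first order approximation:
$$\sum\gamma_t^2\le C\sum_k\ell^{-1}\|(\Pi_k-\Pi_{k-1})\varphi\|^2\le C\sum_{k,l}\ell^{-1}\min(1,\ell^2\mu_l)\hat\varphi_l^2\le C\|\varphi\|_+^2.$$
By duality, $\|g\|_-^2\le C\sum_t\langle g,\psi_t\rangle^2$.

On the edge $x_2=0$, set $\chi(x_2)=(1-x_2/\ell)_+$ and write $\langle g,\psi_t\rangle=-\sum_{x_2\ge0}\langle\psi_t,\delta_2(\chi Z_j)\rangle$. In the term containing $\delta_2Z_j$, move one horizontal difference onto $\psi_t$. This gives the form (5.1), and the other edges are treated alike. The number of functionals is:
$$4q(N-1)+4q(q-1)+q\le4q(N-1)+4q^2=|G|-|I|.\qquad■$$

The functionals of large scale are next replaced by derivatives at single points. For large $\ell_Q$, choose lattice points $x_Q$ within distance $\ell_Q$ of $y_Q$ and at distance at least $\ell_Q/8$ from the boundary. By the last assertion of Theorem 5.1, they can be chosen successively so that the discs $B_Q=B(x_Q,c\ell_Q)$ have disjoint doubles inside $[1,N-1]^2$.

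Interior regularity [11] states that if $L_0v=0$ in a disc of large radius $r$, then $|\delta^\beta v|\le C_\beta r^{-1-|\beta|}\|v\|$ on the concentric half disc. This yields a *compactness principle*: if $\ell_Q\to\infty$ while $L_0w=0$ and $\|Dw\|\le1$ on a fixed rescaled convex region, then a subsequence of $\ell_QDw(x_Q+\ell_Q\,\cdot)$ converges locally uniformly, with all difference quotients, to a field $D^\nu h$ with $\Delta^qh=0$.

Define the jet $j_Qw$ by applying a fixed projection onto $\mathcal P_J$ to the polynomial:
$$\sum_{|\beta|\le J}\ell_Q^{1+|\beta|}\delta^\beta Dw(x_Q)\,y^\beta/\beta!.$$
If $L_0w=0$ on $B_Q$, then $|j_Qw|\le C_J\|Dw\|_{B_Q}$. For small fixed $\varepsilon$ and sufficiently large $\ell_Q$, the compactness principle and Taylor's theorem give:
$$|\ell_Q\nabla^\nu w(x_Q+\ell_Qy)-j_Qw(y)|\le C_J\varepsilon^{J+1}\|Dw\|_{B_Q},\qquad|y|\le\varepsilon.\tag{5.2}$$

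**Theorem 5.2** *There are $A$, $J$ and $\ell_1$ depending only on $\nu$, and functionals $\Lambda_Q\in\mathcal P_J^*$ of norm at most one, with the following property. Let $\sigma'_Q$ be $\sigma_Q$ restricted to $|x-y_Q|\le A\ell_Q$. Then for every $\ell_0\ge\ell_1$ and $w\in W$:*
$$\|Dw\|^2\le C\sum_{\ell_Q\ge\ell_0}\Lambda_Q(j_Qw)^2+C\sum_{\ell_Q<\ell_0}\langle\sigma'_Q,Dw\rangle^2.\tag{5.3}$$
*Also, $\sum_Q\langle\sigma'_Q,g\rangle^2\le C\|g\|^2$ for every $g$.*

*Proof:* Let $d(x)$ be one plus the distance from $x$ to $\partial[0,N]^2$. Summation by scales gives:
$$\sum_Qe^{-c|x-y_Q|/\ell_Q}(d(x)/\ell_Q)^{1/2}\le C.$$
For arbitrary sets $E_Q$, the Cauchy–Schwarz inequality therefore gives:
$$\sum_Q\langle\sigma_Q,g\rangle_{E_Q}^2\le C\|g\|^2\sup_Q\sum_{x\in E_Q}\ell_Q^{-2}e^{-c|x-y_Q|/\ell_Q}(\ell_Q/d(x))^{1/2}.$$
The supremum is always bounded, which proves the last assertion. It is $O(A^{-1/2})$ for the sets $|x-y_Q|>A\ell_Q$ and, if $\ell_Q\ge A$, for the sets $d(x)\le C\ell_Q/A$.

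For a large fixed $A$, the second inequality in (5.1) thus survives the following truncations. For $\ell_Q<\ell_0$, replace $\sigma_Q$ by $\sigma'_Q$. For $\ell_Q\ge\ell_0$, restrict it to a rectangle $R_Q\supset B_Q$ of diameter $O(A\ell_Q)$, at distance at least $2\ell_Q/A$ from the boundary. Its corners may be taken in $x_Q+(\ell_Q/A)\mathbb Z^2$, so that only finitely many rescaled rectangles $R$ occur. The $\ell_Q/A$-neighborhoods $R_Q^+$ have bounded overlap.

Consider the Hilbert space of fields $D^\nu h\in L^2(R^+)$ with $\Delta^qh=0$. Let $X_J$ be the subspace of fields whose Taylor polynomial of degree $J$ at the origin vanishes. Restriction to $R$ is compact, and $\bigcap X_J=\{0\}$. Given $\eta>0$, the restriction therefore has norm at most $\eta$ on $X_J$ for some $J$. The projection of a field onto $X_J^\perp$ depends only on its Taylor polynomial. Pair this projection with the rescaled $\sigma_Q$ on $R$ to define $\Lambda_Q$. For large $\ell_Q$, the compactness principle gives:
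$$|\langle\sigma_Q,Dw\rangle_{R_Q}-\Lambda_Q(j_Qw)|\le C\eta\|Dw\|_{R_Q^+}.$$
For small $\eta$ these errors are absorbed after square summation. Finally, divide the $\Lambda_Q$ by a common bound for their norms. ■

## 6 Construction of the Factor

In this section, Theorem 2.1 is proved. For bounded $n$ one may take $L=B^{1/2}$, so let $n$ be large. Fix $J$ from Theorem 5.2 and the corresponding probes. The remaining parameters are chosen independently of $n$, in this order:

- a small $\varepsilon$, and $\tau=\varepsilon^{J+1}$;
- the radius $\rho_*$ from Lemma 4.4 with $\omega=\tau^2$;
- a scale $\ell_0\ge\max(\ell_1,\rho_*/\varepsilon)$ beyond which (5.2) holds.

Constants $C_*$ may depend on these parameters, while constants $C$ do not.

*The chains.* For each $Q$ with $\ell_Q\ge\ell_0$, place probes with indices $\lambda_j$ in discs $U_j$ with radii and centers:
$$\rho_j=\varepsilon\tau^j\ell_Q,\qquad z_0=x_Q,\qquad z_{j+1}=z_j+\rho_jy_{\lambda_j}.$$
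Stop at the last $j$ with $\rho_j\ge\rho_*$. The discs lie in $B(x_Q,4\varepsilon\ell_Q)$, and $U_i$ is at distance at least $\rho_i/2$ from all later discs. Write $\kappa_j$, $\phi_j$, $S_j$ for the data of the $j$th probe.

The first probe is specified by:
$$\lambda_0(p)=\theta'\varepsilon^J\Lambda_Q\big(p(\cdot/\varepsilon)\big),\tag{6.1}$$
where $\theta'>0$ depends only on $\nu$ and ensures $|\lambda_0|\le\theta$. For $j\ge1$, the constant field $p_j=T\kappa_{j-1}(y_{\lambda_{j-1}})$ belongs to $\mathcal P_J$ and has size at least $c$. Choose $\lambda_j$ with $\lambda_j(p_j)\ge c$.

*The rows.* Let $\mathsf b$ be the sum of all the rescaled probe coefficients. The rows of $L$ are:

1. $L_0u(x)+\mathsf b(x)\cdot\nabla^\nu u(x)$ for each $x\in I$;
2. $\langle L_0u,\kappa_j^{\rho_j}\rangle$ for the last probe of each chain;
3. $\langle\sigma'_Q,Du\rangle$ for each $Q$ with $\ell_Q<\ell_0$.

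There are at most $|G|$ rows. Their supports have diameter at most $C_*$, since a last probe has radius below $\rho_*/\tau$. Also $\|Lu\|\le C_*\|Du\|$. It remains to prove the converse estimate and to assign the rows to grid points.

*Separation of the chains.* Let $f=L_0u$ on $I$, extended by zero. Its part $f_{\rm out}$ outside all discs has norm at most $\|Lu\|$. Subtracting $L_0^{-1}f_{\rm out}$ changes both $Du$ and $Lu$ by at most $C_*\|Lu\|$. It may thus be assumed that $f=\sum f_Q$, with $f_Q$ supported in the chain of $Q$. Put:
$$w=u-L_0^{-1}f\in W,\qquad w_Q=u-L_0^{-1}f_Q,\qquad H_Q=\|Dw_Q\|_{B_Q}.$$
Then $L_0w_Q=0$ on $B_Q$. By (4.1):
$$\|D(w_Q-w)\|_{B_Q}\le C\varepsilon\sum_{Q'\ne Q}\frac{\ell_Q\ell_{Q'}}{(\ell_Q+\ell_{Q'}+|y_Q-y_{Q'}|)^2}\|f_{Q'}\|.$$
The fractions belonging to one scale $\ell'$ have sum at most $C\ell_Q/(\ell_Q+\ell')$. Schur's test with weights $\ell_Q^{1/2}$ gives:
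$$\sum_Q\|D(w_Q-w)\|_{B_Q}^2\le C\varepsilon^2\|f\|^2,\qquad\sum_QH_Q^2\le2\|Dw\|^2+C\varepsilon^2\|f\|^2.\tag{6.2}$$

*Estimate for one chain.* Fix $Q$. Let $f_j$ be the part of $f$ in $U_j$, let $r_j$ be the values of the rows of type 1 there, and let $r_Q$ collect all rows of the chain, including that of type 2. Put:
$$\gamma_j=\langle f_j,\kappa_j^{\rho_j}\rangle,\qquad e_j=\|f_j-\gamma_j\kappa_j^{\rho_j}\|.$$
Lemma 4.4 applies on $U_j$ with $g_j=\nabla^\nu w_Q+\sum_{i\ne j}\mathsf Tf_i$. By interior regularity and (4.1):
$$\|\nabla^\nu w_Q\|_{U_j}\le C\varepsilon\tau^jH_Q,\qquad\|\mathsf Tf_i\|_{U_j}\le C\tau^{|i-j|}\|f_i\|.\tag{6.3}$$
Hence (4.4) gives:
$$\Big(\sum e_j^2\Big)^{1/2}\le C(\|r_Q\|+\varepsilon H_Q+\tau\|f_Q\|).\tag{6.4}$$

The two neighbors of a probe act on it very differently. Since $\phi_j$ vanishes at the center of $U_{j+1}$, its norm there is $O(\tau^2)$. By (4.3):
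$$|\langle S_j^{\rho_j},\mathsf Tf_{j+1}\rangle|\le C\tau^2\|f_{j+1}\|.$$
On the other hand, in the variable of $U_j$ the field $T\kappa_{j-1}$ becomes $\tau p_j+O(\tau^2)$. By (4.3), (6.3) and property 2 of Theorem 4.3:
$$\langle S_j^{\rho_j},\mathsf Tf_{j-1}\rangle=\tau\gamma_{j-1}\lambda_j(p_j)+O(\tau e_{j-1}+\tau^2\|f_{j-1}\|).$$
Inserting these relations in (4.5) gives, for $j\ge1$:
$$\tau|\gamma_{j-1}|\le C\Big(\|r_j\|+\varepsilon\tau^jH_Q+\tau e_{j-1}+\sum_i\tau^{\max(2,|i-j|)}\|f_i\|\Big).$$
The last amplitude $\gamma_j$ is itself the row of type 2. Divide by $\tau$, sum the squares, and use (6.4). After absorbing $C\tau\|f_Q\|$, the result is:
$$\|f_Q\|\le C(\tau^{-1}\|r_Q\|+\varepsilon H_Q).\tag{6.5}$$
The constant is independent of the length of the chain.

The estimate (4.5) for $j=0$ has not yet been used. With (6.3) and (6.5), it gives:
$$|\langle S_0^{\rho_0},\nabla^\nu w_Q\rangle|\le C(\|r_Q\|+\tau\varepsilon H_Q).$$
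By (5.2) and (6.1), this inner product equals $\theta'\varepsilon^{J+1}\Lambda_Q(j_Qw_Q)+O(\varepsilon^{J+2}H_Q)$. Therefore:
$$|\Lambda_Q(j_Qw_Q)|\le C_*\|r_Q\|+C\varepsilon H_Q.\tag{6.6}$$

*The global estimate.* Square summation of (6.5), together with (6.2), gives:
$$\|f\|\le C_*\|Lu\|+C\varepsilon\|Dw\|.\tag{6.7}$$
In the first sum of (5.3), use (6.6) and (6.2). In the second, use the rows of type 3, the bound $\|D(u-w)\|\le C\|f\|$ and the last assertion of Theorem 5.2. This yields:
$$\|Dw\|\le C_*\|Lu\|+C\varepsilon\|Dw\|+C\|f\|.$$
By (6.7), the terms in $\|Dw\|$ are absorbed when $\varepsilon$ is small. Thus $\|Du\|\le\|Dw\|+C\|f\|\le C_*\|Lu\|$.

*Assignment of the rows.* The matrix now has rank $|G|-d$, where $d=\dim P_{\nu-1}$. A nonzero term in a nonzero minor of this size assigns $|G|-d$ rows to distinct points of their supports. At most $d$ rows remain. Place each at a point of its support, after shifting the previously assigned rows by one step along a lattice path from that point to a vacant one. Fill any vacancies with zero rows. The resulting square matrix has radius at most $C_*+d$, and by (2.2) a multiple of it satisfies (2.3) with $K\le C_*$. ■

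## 7 Summary

The factorization of the penalty matrix of [4] into two real square factors of equal order and bounded radius has been analyzed on a planar square grid. Uniform spectral equivalence is attainable precisely for even $\nu\ge4$. Among the three penalties used in [4], it is therefore excluded for $\nu=2$ and $\nu=3$ and possible for $\nu=4$. Even then, the stencils must vary at a positive fraction of the points, and the product cannot agree with the penalty to within a factor $1+o(1)$.

The positive result is an existence theorem. Its constants have not been computed, and no fast inversion of the factor is claimed. In the excluded cases, a growth rate for the condition number has been obtained only under the stencil restriction of Theorem 2.3.

## References

[1] N. Aronszajn, *On Coercive Integro-Differential Quadratic Forms*, Conference on Partial Differential Equations, University of Kansas, pp. 94–106, 1954.

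[2] D. Braess and P. Peisker, *On the Numerical Solution of the Biharmonic Equation and the Role of Squaring Matrices for Preconditioning*, IMA J. Numer. Anal., Vol. 6, pp. 393–404, 1986.

[3] D. Gilbarg and J. Serrin, *On Isolated Singularities of Solutions of Second Order Elliptic Differential Equations*, J. Analyse Math., Vol. 4, pp. 309–340, 1956.

[4] S.L. Keeling and R. Bammer, *A Variational Approach to Magnetic Resonance Coil Sensitivity Estimation*, Appl. Math. Comput., Vol. 158, pp. 359–388, 2004.

[5] R. Kyng, Y.T. Lee, R. Peng, S. Sachdeva, and D.A. Spielman, *Sparsified Cholesky and Multigrid Solvers for Connection Laplacians*, Proc. 48th ACM Symposium on Theory of Computing, pp. 842–850, 2016.

[6] F. Murat and L. Tartar, *H-Convergence*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, pp. 21–43, 1997.

[7] A. Pliś, *A Smooth Linear Elliptic Differential Equation without any Solution in a Sphere*, Comm. Pure Appl. Math., Vol. 14, pp. 599–617, 1961.

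[8] L.L. Schumaker, *Spline Functions: Basic Theory*, John Wiley, New York, 1981.

[9] K.T. Smith, *Inequalities for Formally Positive Integro-Differential Forms*, Bull. Amer. Math. Soc., Vol. 67, pp. 368–370, 1961.

[10] G. Talenti, *Sopra una Classe di Equazioni Ellittiche a Coefficienti Misurabili*, Ann. Mat. Pura Appl., Vol. 69, pp. 285–304, 1965.

[11] V. Thomée and B. Westergren, *Elliptic Difference Equations and Interior Regularity*, Numer. Math., Vol. 11, pp. 196–210, 1968.

[12] S. Zhang and J. Xu, *Optimal Solvers for Fourth-Order PDEs Discretized on Unstructured Grids*, arXiv:1203.0632, 2012.
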